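\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cn}[1]{|\!|\!|#1|\!|\!|}

\title{Polynomial Approximations in the Weights:\\ Agnostically Learning Halfspaces under\\ Polynomial Images of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

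\begin{document}
\maketitle

\begin{abstract}
Bun and Steinke showed that the sign function has no good polynomial approximations once the tails of a distribution are slightly heavier than exponential. They asked whether halfspaces can be agnostically learned under such distributions by other means.

We give a positive answer for every distribution on $\R^n$ that is the image of a standard Gaussian vector under a polynomial map of constant degree $d$. Our algorithm reaches error $\opt+\eps$ in time $n^{\poly(1/\eps)}$, where the polynomial depends on $d$. The map is arbitrary and unknown to the learner, and so is the dimension of the Gaussian. These distributions can have tails of the form $\exp(-|x|^{2/d})$. Already for $d=3$, polynomial regression can fail in every degree, and we show that the heavy tails cannot in general be removed by perturbing the data.

For each constant $\eps$, we also obtain polynomial time for two further classes: images of a Gaussian under maps of bounded Dirichlet energy whose marginals have bounded densities, and non-degenerate polynomial images of log-concave distributions. We do not settle the case in which only tail bounds and anti-concentration are assumed.

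The main idea is to approximate a halfspace by a polynomial in its \emph{weight vector}, with coefficients that depend on the example in an unknown way. We build these polynomials by truncating the derivatives of the hidden map one after another. Their accuracy has a sum-of-squares proof, so a semidefinite program can use them without finding them.
\end{abstract}

\section{Introduction}

Low-degree polynomials are the main tool for learning in the presence of adversarial label noise. If every concept in a class is close to a low-degree polynomial on average, then regression over the monomials learns the class \cite{KKMS08}. Whether this condition holds depends on the tails of the distribution. A polynomial that imitates a threshold near the origin must grow quickly far from it, and the distribution has to decay fast enough to pay for this growth. Bun and Steinke \cite{BS14} showed that exponential decay is essentially the limit.

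In this work we go past that limit by changing the variable in which we approximate. A halfspace $\sgn(w\cdot x)$ is a function of both the example $x$ and the weight vector $w$. Our approximations are polynomials in $w$ and arbitrary functions of $x$.

\subsection{Learning Halfspaces under Heavy Tails}

In the agnostic model, the learner sees independent copies of a pair $(X,y)\in\R^n\times\{\pm1\}$. The law of $X$ belongs to a known class, and nothing is assumed about the labels. With probability at least $9/10$, the learner must output a hypothesis $H$ such that
\[
\PP[H(X)\neq y]\le \opt+\eps,\qquad\text{where}\qquad \opt=\inf_{\ell\text{ affine}}\PP[\sgn(\ell(X))\ne y].
\]
As in \cite{BS14}, a learner is efficient if it runs in time $n^{O_\eps(1)}$. We assume $n\ge2$ and $\eps\in(0,1)$ throughout. Our time bounds also cover the evaluation of $H$.

Bun and Steinke call a distribution on the line \emph{log-superlinear} (LSL) if its density is at least $c\exp(-|x|^\beta)$ for some $c>0$ and $\beta\in(0,1)$. They proved that, under any such distribution, the sign function is at a positive $L_1$ distance from the space of all polynomials. Their paper ends with the following problem.

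\begin{question}[\cite{BS14}]\label{q:main}
Can some other method agnostically learn halfspaces under distributions with LSL tails?
\end{question}

Some further structure has to be assumed, because any density acquires LSL tails when a little noise is mixed into it. A natural source of heavy tails is the multiplication of light-tailed variables. For instance, the cube of a Gaussian is LSL. We therefore study distributions of the form $X=\Phi(G)$, where $G$ is a standard Gaussian vector and $\Phi$ is a polynomial map.

If the learner saw $G$, it could run polynomial regression on $G$. But it sees only $X$. The map $\Phi$ is unknown and need not be injective, and even for a known map, recovering $G$ means solving a system of polynomial equations.

\subsubsection{Our Results}

Our first theorem answers Question \ref{q:main} for this whole class.

\begin{theorem}\label{thm:poly}
Let $d\ge1$. Halfspaces over $\R^n$ can be agnostically learned to error $\opt+\eps$ in time
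\[
n^{(2/\eps)^{2^{O(d)}}}
\]
whenever $X=\Phi(G)$, where $G$ is a standard Gaussian vector in $\R^m$ and $\Phi:\R^m\to\R^n$ is a polynomial map of degree at most $d$. The learner is given $d$ and $\eps$, but neither $\Phi$ nor $m$.
\end{theorem}

There is no condition on the coefficients of $\Phi$, and the running time does not depend on $m$. For fixed $d$ the time is $n^{\poly(1/\eps)}$. Statistical query algorithms need complexity $n^{\Omega(1/\eps^2)}$ already for the Gaussian itself \cite{DKPZ21}. The class of distributions is closed under polynomial maps, so the theorem also applies to polynomial threshold functions of any constant degree in $X$.

Two natural approaches fail at $d=3$. Polynomial regression fails when a coordinate of $X$ is the cube of a Gaussian, by \cite{BS14}. That example could be repaired by clipping the coordinate, so one might try to lighten the tails before running the regression. We show in Proposition \ref{prop:notrunc} that this fails too. If $X$ is the tensor product of three Gaussian vectors, then every random vector that is close to $X$ in all directions still has the moment growth of a tail $\exp(-|x|^{2/3})$.

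The map does not have to be a polynomial. It is enough to bound its gradient on average.

\begin{theorem}\label{thm:sobolev}
Let $\lambda,L\ge 1$. Suppose that $X=\Psi(G)$, where $G$ is a standard Gaussian vector and the coordinates of $\Psi$ lie in the Gaussian Sobolev space $W^{1,2}$. Suppose that, for every $w\in\R^n$,
\begin{enumerate}
\item $\E|\nabla(w\cdot\Psi)(G)|^2\le\lambda\Var(w\cdot X)$, and
\item if $\Var(w\cdot X)=1$, then $w\cdot X$ has a density bounded by $L$.
\end{enumerate}
Then halfspaces can be agnostically learned to error $\opt+\eps$ in time $n^{O_{\lambda,L,\eps}(1)}$, without knowledge of $\Psi$.
\end{theorem}

Theorem \ref{thm:sobolev} covers the product density proportional to $\exp(-\sum_i|x_i|^\beta)$ for every fixed $\beta\in(0,1)$, which is the main multivariate example in \cite{BS14}. It also covers all affine images of that density. The exponent we obtain is large: it is doubly exponential in $\poly(\lambda L/\eps)$.

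The hidden vector does not have to be Gaussian either. Below, $\nabla^j$ is the tensor of $j$th derivatives, and $|\cdot|$ is the Euclidean norm of a vector or tensor.

\begin{theorem}\label{thm:logconcave}
Let $d,\lambda\ge1$. Suppose that $X=\Psi(Z)$, where $Z$ is an isotropic log-concave vector and $\Psi$ is a polynomial map of degree at most $d$. Suppose that
\begin{equation}\label{eq:nondeg}
\E|\nabla^j(w\cdot\Psi)(Z)|^2\le\lambda^2\Var(w\cdot X)\qquad\text{for all }w\in\R^n\text{ and }1\le j\le d.
\end{equation}
Then halfspaces can be agnostically learned to error $\opt+\eps$ in time $n^{(2\lambda/\eps)^{2^{O(d)}}}$, without knowledge of $\Psi$ or of the law of $Z$.
\end{theorem}

If $Z$ has an independent Gaussian summand with covariance $\sigma^2I$, then \eqref{eq:nondeg} holds for every $\Psi$, with $\lambda^2=d!\,\sigma^{-2d}$. In general it is a real restriction. For instance, when $Z$ is uniform in a ball, the polynomial $|z|^2$ violates it for any fixed $\lambda$ as the dimension grows.

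All three theorems follow from one statement, which only needs $X$ to be close to a \emph{conditional expectation} of a Gaussian polynomial. We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable.

\begin{definition}\label{def:model}
Let $X\in\R^n$ have finite second moments. A \emph{$(d,K,\delta)$-model} of $X$ consists of a coupling of $X$ with a standard Gaussian vector $G\in\R^m$, for some $m$, and a linear map $\ell\mapsto f_\ell$ from affine functions on $\R^n$ to polynomials of degree at most $d$ on $\R^m$, such that for every $\ell$,
\[
\|f_\ell(G)\|_2\le K\|\ell(X)\|_2\qquad\text{and}\qquad\big\|\ell(X)-\E[f_\ell(G)\mid X]\big\|_2\le\delta\|\ell(X)\|_2 .
\]
\end{definition}

For a margin $\gamma\in(0,1)$, let $\opt_\gamma$ be the infimum of $\PP[y\,\ell(X)<\gamma]$ over affine functions $\ell$ with $\|\ell(X)\|_2=1$. This margin is measured against the size of $\ell(X)$, and not against $|X|$, which is typically $\sqrt n$ times larger.

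\begin{theorem}\label{thm:main}
There is an algorithm which, given $d,K\ge1$ and $\gamma,\eps\in(0,1)$, runs in time
\[
n^{(2K/(\gamma\eps))^{2^{O(d)}}}
\]
and has the following guarantee. If $X$ has a $(d,K,\gamma\eps/100)$-model, then with probability at least $9/10$ its hypothesis has error at most $\opt_\gamma+\eps$.
\end{theorem}

The heart of the proof is a truncation theorem (Theorem \ref{thm:truncation}). Let $f_w(G)$ be a Gaussian polynomial that depends linearly on $w$. We approximate it in $L_2$ by a polynomial $B(w,G)$ whose $L_p$ norm is bounded by a constant independent of $p$. Here $p$ is as large as we like, and the degree of $B$ in $w$ depends on $p$ but not on the dimensions.

The obvious attempt is to apply a univariate polynomial to $f_w$, and this runs into the obstruction of Bun and Steinke. We work upwards through the derivatives instead. The tensor $\nabla^df_w$ is constant, so $\nabla^{d-1}f_w$ has Gaussian tails. These are light enough that a Chebyshev polynomial can truncate it. Integrating the truncated tensor gives an approximation to $\nabla^{d-2}f_w$ which again has Gaussian moments, up to a high order. We truncate it in turn, and continue. No step applies a polynomial to a heavy-tailed quantity.

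The learner cannot compute $B$. However, every inequality in the construction has a sum-of-squares proof in the variable $w$. This implies that a semidefinite relaxation of empirical risk minimization, which does not mention $B$, has small Rademacher complexity. Solving the relaxation is then enough to learn.

\subsubsection{Related Work}

Kalai et al.\ \cite{KKMS08} introduced $L_1$ polynomial regression and analyzed it under log-concave distributions. Later work treated subexponential distributions \cite{KKM13}, concepts of low intrinsic dimension \cite{CKKMS24}, and distributions satisfying Carleman's condition \cite{KW25}, under anti-concentration or smoothing assumptions. These tail conditions exclude LSL distributions. Blais, O'Donnell and Wimmer \cite{BOW10} handle arbitrary product distributions, whatever their tails, by using features adapted to the given coordinates. For certain other heavy-tailed classes, error $O(\opt)+\eps$ is achievable for origin-centered halfspaces \cite{BZ17,DKTZ20}. We know of no earlier efficient algorithm with error $\opt+\eps$ for the class in Theorem \ref{thm:poly} when $d\ge3$.

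Slot, Tiegel and Wiedmer \cite{STW24} observed that the Bun--Steinke obstruction applies to the values of a Gaussian polynomial. To get around it, they use Kane's decomposition of a polynomial into pieces with nearly Gaussian moments \cite{Kan11}. In their setting the learner sees $G$, and the decomposition may be chosen separately for each polynomial. We need approximations that depend polynomially on $w$. Chen et al.\ \cite{CLLZ23} recover the map $\Phi$ itself under smoothness and rank assumptions. Our algorithm makes no attempt to recover it.

Several of our tools are borrowed. The integration step is the Gaussian rotation argument of Maurey and Pisier \cite{Pis86}. Sum-of-squares proofs of moment bounds appear in \cite{BBHKSZ12,KSS18,DHPT25}. Barak and Moitra \cite{BM16} obtained a prediction algorithm by bounding the Rademacher complexity of a sum-of-squares relaxation, and Kothari and Livni \cite{KL18} relate agnostic learning to refutation in general. The proof of Theorem \ref{thm:logconcave} uses a forward--backward decomposition in the spirit of Lyons and Zheng \cite{LZ88}, together with the recent proof of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL26,BK26}).

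\section{Truncation by Polynomials in the Weights}

We first explain why the data cannot simply be truncated. We then set up the norms in which we work and prove the truncation theorem.

\subsection{Heavy Tails That Cannot Be Removed}

Clipping coordinates or suppressing outliers replaces $X$ by a nearby random vector $X'$. This replaces $w\cdot X$ by another function that is \emph{linear} in $w$. The next proposition shows that linear functions are not enough. It is not used in the later proofs.

\begin{proposition}\label{prop:notrunc}
Let $X=a\otimes b\otimes c\in\R^n$, where $a,b,c$ are independent standard Gaussian vectors in $\R^m$ and $n=m^3$. Let $X'$ be coupled with $X$ so that $\|w\cdot X-w\cdot X'\|_2\le1/4$ for all unit vectors $w$. Then for every even $p\le m$,
\[
\sup_{|w|=1}\|w\cdot X'\|_p\ge\tfrac14\,(p/2e)^{3/2}.
\]
\end{proposition}

\begin{proof}
Let $\widehat X=\sqrt n\,X/|X|$. Since $\E|a|\ge\sqrt{2m/\pi}$ and $\E|X-X'|^2\le n/16$, we have
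\[
\E[\widehat X\cdot X']/n\ge(2/\pi)^{3/2}-1/4\ge1/4 .
\]
Let $W$ be the tensor product of three independent uniform unit vectors, independent of $(X,X')$, and put $A=W\cdot\widehat X$. Conditioned on any value of $X$, the variable $A$ is a product of three independent copies of $\sqrt m\,u_1$, where $u$ is uniform on the unit sphere. By rotational symmetry, $\E_W[A^{p-1}W]=\|A\|_p^p\,\widehat X/n$. H\"older's inequality now gives
\[
\|A\|_p^{p-1}\,\|W\cdot X'\|_p\ge\E[A^{p-1}\,W\cdot X']\ge\|A\|_p^p/4 .
\]
Finally,
\[
\E(\sqrt m\,u_1)^p=\frac{(p-1)!!\;m^{p/2}}{m(m+2)\cdots(m+p-2)}\ge(p/2e)^{p/2}.\qedhere
\]
\end{proof}

\subsection{Background}

For polynomials $P,Q$ in $w\in\R^n$, write $P\preceq Q$ if $Q-P$ is a sum of squares. We use three standard facts.
\begin{itemize}
\item If $0\preceq P\preceq Q$ and $0\preceq P'\preceq Q'$, then $PP'\preceq QQ'$.
\item Sums of squares of bounded degree form a closed convex cone. Hence $\preceq$ is preserved by conditional expectations of the coefficients.
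\item If a univariate polynomial $\psi$ is nonnegative on $\R$, then $\psi(P)\succeq0$ for every $P$. If $\psi$ is nonnegative on $[0,\infty)$, then $\psi(P)\succeq0$ for every $P\succeq0$. This holds because $\psi(s)=\psi_0(s)+s\psi_1(s)$ for some sums of squares $\psi_0,\psi_1$.
\end{itemize}

Let $D$ be even. A \emph{pseudo-expectation of degree $D$} is a linear functional $\pE$ on polynomials in $w$ of degree at most $D$ such that
\[
\pE[1]=1,\qquad \pE[Q^2]\ge0,\qquad \pE[(1-|w|^2)Q^2]\ge0
\]
whenever the argument has degree at most $D$. Evaluation at a point of the unit ball is an example. For even $q\le D$ we have $\pE|w|^q\le1$, since $1-|w|^q=(1-|w|^2)\sum_{j<q/2}|w|^{2j}$. By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:moments}
|\pE[w^\alpha]|\le1\qquad\text{for every monomial $w^\alpha$ of degree at most $D$.}
\end{equation}

Now let $F$ be a vector or tensor whose entries are polynomials in $w$ with random coefficients. We write $\deg F$ for its degree in $w$. For even $q\ge 2$ with $q\deg F\le D$, its \emph{certified norm} is
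\[
\cn{F}_q=\sup_{\pE}\big(\E\,\pE\,|F|^q\big)^{1/q}.
\]
The supremum is over non-random pseudo-expectations of degree $D$, and the coefficients are assumed to have finite $q$th moments. The certified norm is at least $\sup_{|w|\le1}\|\,|F(w)|\,\|_q$. It obeys the usual rules.

\begin{lemma}\label{lem:norms}
The following hold whenever the norms involved are defined.
\begin{enumerate}
\item $\cn{\cdot}_q$ is a seminorm, and conditional expectations do not increase it.
\item If $q\le q'$, then $\cn F_q\le\cn F_{q'}$.
\item If $F$ is linear in $w$ and $\E|F(w)|^2\le M^2|w|^2$ for all $w$, then $\cn F_2\le M$. If $F$ is also non-random, then $\cn F_q\le M$ for every $q$.
\item If $V$ is matrix-valued and $G$ is an independent standard Gaussian vector, then $\cn{VG}_q\le\sqrt q\,\cn V_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q=2r$.

(1) Let $\E'$ be a conditional expectation, and put $s=|F|^2$ and $\bar s=\E's$. Then $\bar s-|\E'F|^2=\E'|F-\E'F|^2\succeq0$, so $|\E'F|^q\preceq\bar s^{\,r}$. Moreover,
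\[
s^r-\bar s^{\,r}-r\bar s^{\,r-1}(s-\bar s)=(s-\bar s)^2\sum_{j=0}^{r-2}(j+1)\,\bar s^{\,j}s^{r-2-j}\succeq0 .
\]
Applying $\E'$ gives $\bar s^{\,r}\preceq\E's^r$. Hence $|\E'F|^q\preceq\E'|F|^q$, which proves the claim about conditional expectations. The same inequality for two-point averages shows that $F\mapsto\E\,\pE|F|^q$ is convex. This function is also nonnegative, even and homogeneous of degree $q$, so its $q$th root is a seminorm. A supremum of seminorms is a seminorm.

(2) Write $q'=2r'$. For every $c>0$ and $s\ge0$ we have $s^r\le\frac r{r'}c^{r-r'}s^{r'}+(1-\frac r{r'})c^r$. Substitute $s=|F|^2$, apply $\E\,\pE$, and optimize over $c$.

(3) A nonnegative quadratic form is a sum of squares, so $\E|F|^2\preceq M^2|w|^2$. In the non-random case, raise this inequality to the power $r$.

(4) By Wick's formula, $\E_G|VG|^{2r}$ is a sum of $(2r-1)!!\le q^{q/2}$ terms of the form $\prod_i\Tr\big((V^\top V)^{c_i}\big)$ with $\sum_ic_i=r$. The trace $\Tr((V^\top V)^c)$ is the squared Euclidean norm of a product of $c$ factors that alternate between $V$ and $V^\top$. Lagrange's identity gives $|UU'|^2\preceq|U|^2|U'|^2$ for matrices $U,U'$. Therefore $0\preceq\Tr((V^\top V)^c)\preceq|V|^{2c}$, and so $\E_G|VG|^q\preceq q^{q/2}|V|^q$.
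\end{proof}

\subsection{One Step of Truncation}

The next lemma caps the length of a random vector at about $S$, using a polynomial of degree $k$. Its hypothesis asks for a $(kp)$th moment norm that is at most linear in $k$, with a small constant. Gaussian moments satisfy this for large $k$, because they grow like $\sqrt{kp}$. The moments of an LSL distribution grow too quickly.

\begin{lemma}\label{lem:clip}
Let $S\ge1$, let $p\ge4$ be even, and let $k\ge7S$ be odd. There is a univariate polynomial $u$ of degree $(k-1)/2$ with the following property. If $\cn C_{kp}\le kS/4$, then $B=u(|C|^2)\,C$ satisfies
\[
\cn B_p\le2S,\qquad \cn B_4\le\cn C_4+1,\qquad \cn{B-C}_2\le\frac{\cn C_4^2+1}{S}.
\]
\end{lemma}

\begin{proof}
Let $R=kS$. Since $k$ is odd, $\sin(k\theta)=\pm T_k(\sin\theta)$, where $T_k$ is the Chebyshev polynomial. So we can define $u$ by
\[
u(R^2\sin^2\theta)=\frac{\sin k\theta}{k\sin\theta}=\frac1k\sum_{|j|\le(k-1)/2}\cos(2j\theta).
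\]
Let $\sigma\ge0$ and abbreviate $u=u(\sigma^2)$.

Suppose first that $\sigma=R\sin\theta\le R$. Then $|u|\le1$ and $\sigma|u|\le S$. Since $1-\cos(2j\theta)\le2j^2\sin^2\theta$, we also have $1-u\le\sigma^2/(6S^2)$. Together with $0\le 1-u\le2$, this gives $(1-u)^2\le\sigma^2/S^2$.

If instead $\sigma>R$, then $\sigma|u|=S|T_k(\sigma/R)|\le S(2\sigma/R)^k$, and also $2\sigma^2\le\sigma^4/S^2$.

Combining the two cases, for every $\sigma\ge0$,
\begin{align*}
(\sigma u)^p&\le S^p+S^p(2\sigma/R)^{kp},\\
(\sigma u)^4&\le\sigma^4+S^4(2\sigma/R)^{4k},\\
\sigma^2(1-u)^2&\le\sigma^4/S^2+2S^2(2\sigma/R)^{2k}.
\end{align*}
These are polynomial inequalities in $\sigma^2$ on $[0,\infty)$. They therefore hold in the order $\preceq$ after the substitution $\sigma^2=|C|^2$.

For even $q\le p$, Lemma \ref{lem:norms}(2) gives $\cn C_{kq}\le R/4$. Hence $\E\,\pE(2|C|/R)^{kq}\le2^{-kq}$ for every $\pE$. We conclude that
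\[
\cn B_p^p\le2S^p,\qquad \cn B_4^4\le\cn C_4^4+S^42^{-4k},\qquad\cn{B-C}_2^2\le\frac{\cn C_4^4+2S^44^{-k}}{S^2}.
\]
Since $k\ge7S$, we have $2S^4\le4^k$, and the lemma follows.
\end{proof}

\subsection{Extending the Truncation to All Derivatives}

Let $V(g)$ be a matrix-valued polynomial in $g\in\R^m$ with $m$ columns. It may also depend polynomially on $w$. With $G'$ a standard Gaussian vector, define
\[
(\I V)(g)=\int_0^{\pi/2}\E_{G'}\Big[V(g\sin\theta+G'\cos\theta)\,(g\cos\theta-G'\sin\theta)\Big]\,d\theta .
\]
We regard a tensor as a matrix whose columns correspond to its last index. The operator $\I$ is linear and does not increase the degree in $w$. In this subsection, all certified norms are taken with $g=G$ standard Gaussian.

\begin{lemma}\label{lem:integrate}
Every polynomial map $F$ satisfies $F=\E F(G)+\I(\nabla F)$. Moreover, $\cn{\I V}_q\le2\sqrt q\,\cn V_q$.
\end{lemma}

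\begin{proof}
For the identity, integrate the derivative of $\theta\mapsto F(g\sin\theta+G'\cos\theta)$ over $[0,\pi/2]$ and average over $G'$.

For the inequality, let $\theta$ be uniform in $[0,\pi/2]$. Then $G_1=G\sin\theta+G'\cos\theta$ and $G_2=G\cos\theta-G'\sin\theta$ are independent standard Gaussian vectors, and $(\I V)(G)=\frac\pi2\E[V(G_1)G_2\mid G]$. Now apply parts (1) and (4) of Lemma \ref{lem:norms}.
\end{proof}

The inequality does not require $V$ to be a gradient. This matters because a truncated gradient is usually not a gradient.

\begin{theorem}[Truncation]\label{thm:truncation}
Let $f_w(g)$ be linear in $w$ and a polynomial of degree at most $d$ in $g$. Suppose that $\|f_w(G)\|_2\le K|w|$ for all $w$, where $K\ge1$. Let $\eta\in(0,1)$ and put
\[
S=108^d\,d!\,K^2/\eta .
\]
Then for every even $p\ge S$ there are an even integer $D$ with $p\le D\le(401p)^{2^d}$, and a polynomial $B(w,g)$ of degree at most $D/p$ in $w$, such that
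\[
\cn{f-B}_2\le\eta\qquad\text{and}\qquad\cn B_p\le2S
\]
with respect to pseudo-expectations of degree $D$.
\end{theorem}

\begin{proof}
Let $F_j=\nabla^jf_w$, with derivatives taken in $g$, and let $M=\sqrt{d!}\,K$. Each $F_j$ is linear in $w$. The operator $\nabla^j$ multiplies the squared norm of the Hermite component of degree $i\ge j$ by $i!/(i-j)!$, and it keeps different components orthogonal. So $\E|F_j|^2\le M^2|w|^2$. By Lemma \ref{lem:norms}(3), $\cn{\E F_j}_q\le M$ for every $q$.

Define
\[
p_0=p,\qquad k_j=400p_j+1,\qquad p_{j+1}=k_jp_j,\qquad D=p_d .
\]
Since $401p_{j+1}\le(401p_j)^2$, we have $D\le(401p)^{2^d}$. For $j=d,d-1,\dots,0$, we construct tensors $B_j$ such that
\begin{equation}\label{eq:invariant}
\deg B_j\le \frac D{p_j},\qquad\cn{B_j}_{p_j}\le2S,\qquad\cn{B_j}_4\le6^{d-j}M,\qquad\cn{B_j-F_j}_2\le(3^{d-j}-1)\frac{36^dM^2}{S}.
\end{equation}
The theorem then holds with $B=B_0$, because $108^dM^2/S=\eta$.

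The tensor $F_d$ does not depend on $g$, and $M\le S$. So we may take $B_d=F_d$.

Given $B_{j+1}$, let $C_j=\E F_j+\I B_{j+1}$. This has degree at most $D/p_{j+1}$. By Lemma \ref{lem:integrate}, $C_j-F_j=\I(B_{j+1}-F_{j+1})$, and
\begin{align*}
\cn{C_j-F_j}_2&\le3\,\cn{B_{j+1}-F_{j+1}}_2,\\
\cn{C_j}_4&\le M+4\cdot6^{d-j-1}M\le5\cdot6^{d-j-1}M,\\
\cn{C_j}_{k_jp_j}&\le M+4S\sqrt{k_jp_j}\le5S\sqrt{k_jp_j}\le k_jS/4 .
\end{align*}
The last inequality uses $k_j\ge400p_j$. Apply Lemma \ref{lem:clip} to $C_j$ with parameters $S,p_j,k_j$, and call the result $B_j$. Its degree is at most $k_jD/p_{j+1}=D/p_j$. The lemma gives the second and third bounds in \eqref{eq:invariant} directly. It also gives
\[
\cn{B_j-F_j}_2\le3\,\cn{B_{j+1}-F_{j+1}}_2+2\cdot36^dM^2/S,
\]
which implies the fourth.
\end{proof}

\section{The Learning Algorithm}

We now prove Theorem \ref{thm:main}. The argument has four parts.
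\begin{itemize}
\item[\S\ref{sec:sdp}] We relax the set of predictions that halfspaces can make on a sample to a convex set $\K$, over which we can optimize efficiently.
\item[\S\ref{sec:abs}] We show that each relaxed prediction is close to the pseudo-expectation of a polynomial in $w$.
\item[\S\ref{sec:rad}] We use Theorem \ref{thm:truncation} to bound the average error of these approximations. Since there are only $n^{O(D)}$ pseudo-moments, $\K$ cannot fit random labels.
\item[\S\ref{sec:learner}] We deduce that optimizing over $\K$ gives good predictions on unlabeled points.
\end{itemize}

Until the end of \S\ref{sec:learner} we work in a normalized setting. Fix $\gamma,\eps\in(0,1)$ and put $\eta=\gamma\eps$. We assume that $X\in\R^n$ is coupled with a standard Gaussian vector $G$, and that there are polynomials $f_w$ of degree at most $d$, linear in $w$, such that
\begin{equation}\label{eq:normalized}
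\|f_w(G)\|_2\le K|w|\qquad\text{and}\qquad\big\|w\cdot X-\E[f_w(G)\mid X]\big\|_2\le\eta|w|\qquad\text{for all }w .
\end{equation}

\subsection{A Semidefinite Relaxation}\label{sec:sdp}

We replace the sign function by the ramp
\[
\varphi(t)=\frac{|t+\gamma|-|t-\gamma|}{2\gamma},
\]
which takes values in $[-1,1]$ and equals $\sgn(t)$ when $|t|\ge\gamma$. To relax it, we need a meaning for the pseudo-expectation of an absolute value.

\begin{definition}
Let $\pE$ be a pseudo-expectation of degree $D$, and let $A$ be an affine function of $w$. A number $a$ is an \emph{admissible value of $|A|$} if $a=L^+[A]-L^-[A]$ for some linear functionals $L^+,L^-$ such that
\[
L^++L^-=\pE,\qquad L^\pm[Q^2]\ge0,\qquad L^+[AQ^2]\ge0,\qquad L^-[AQ^2]\le0
\]
whenever the argument has degree at most $D$.
\end{definition}

If $\pE$ is a true expectation, we may take $L^+$ and $L^-$ to be its restrictions to $\{A\ge0\}$ and $\{A<0\}$. So the true expectation of $|A|$ is admissible.

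Given points $x_1,\dots,x_N$, let $\K(x_1,\dots,x_N)$ be the set of vectors $h\in[-1,1]^N$ for which there are a single pseudo-expectation $\pE$ of degree $D$ and admissible values $a_i^\pm$ of $|w\cdot x_i\pm\gamma|$ with
\[
h_i=\frac{a_i^+-a_i^-}{2\gamma}\qquad\text{for all }i .
\]
This set contains $(\varphi(v\cdot x_i))_{i\le N}$ for every $v$ in the unit ball. Maximizing a linear function over it is a semidefinite program of size $\poly(N,n^D)$. The program depends only on the points, on $\gamma$ and on $D$.

\subsection{Approximating the Absolute Value}\label{sec:abs}

Let $k\ge3/\eta$ be an integer, and put $R=\eta k/3\ge1$ and $T(t)=(2t/R)^{2k}$.

\begin{lemma}\label{lem:sign}
There is an odd polynomial $s$ of degree at most $k$ such that $|s(t)|\le1$ and $|t|-ts(t)\le\eta$ for $|t|\le R$, and $|s(t)|\le(2|t|/R)^k$ for $|t|\ge R$.
\end{lemma}

\begin{proof}
The $k$th Fej\'er mean of $\sgn(\sin\theta)$ is a combination of the functions $\sin(j\theta)$ with odd $j\le k$. It therefore equals $s(R\sin\theta)$ for an odd polynomial $s$ of degree at most $k$, and it is bounded by $1$ in absolute value. The Fej\'er kernel at $\xi$ is at most $1/((k+1)\sin^2(\xi/2))$. So for $0<\theta\le\pi/2$,
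\[
1-s(R\sin\theta)\le\frac2\pi\int_\theta^\pi\frac{d\xi}{(k+1)\sin^2(\xi/2)}=\frac{4\cot(\theta/2)}{\pi(k+1)} .
\]
Multiplying by $R\sin\theta$ and using $\sin\theta\cot(\theta/2)\le2$, we get $|t|-ts(t)\le3R/k=\eta$ for $|t|\le R$. The last claim is Chebyshev's bound on the growth of a polynomial outside an interval on which it is bounded.
\end{proof}

In the next lemma, $B$ is any polynomial in $w$. It will be a light-tailed approximation to $A$. The point of the lemma is that high powers are taken of $B$ only, and never of $A$.

\begin{lemma}\label{lem:abs}
Let $A$ be affine in $w$, and let $B$ be a polynomial with $4k\max(1,\deg B)\le D$. Put
\[
\Err(A,B)=3\eta+\frac{(A-B)^2}{2\eta}+3R\big(T(B)+T(B)^2\big).
\]
Then every admissible value $a$ of $|A|$ satisfies $\big|a-\pE[A\,s(B)]\big|\le\pE[\Err(A,B)]$.
\end{lemma}

\begin{proof}
Let $v=1-s$. Since $s$ is odd,
\[
a-\pE[A\,s(B)]=L^+[A\,v(B)]+L^-[(-A)\,v(-B)] .
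\]
Also $\Err(-A,-B)=\Err(A,B)$. By symmetry, it suffices to show that $|L^+[A\,v(B)]|\le L^+[\Err(A,B)]$.

By considering $|t|\le R$ and $|t|>R$ separately in Lemma \ref{lem:sign}, we find that for all real $t$,
\[
t\,v(t)\le\eta+R\,T(t),\qquad v(t)^2\le4+4T(t),\qquad v(t)+T(t)\ge0,\qquad t\,T(t)\le R\big(T(t)+T(t)^2\big).
\]
These are univariate inequalities, so they hold in the order $\preceq$ when $t=B$. The first two give
\[
A\,v(B)=B\,v(B)+(A-B)\,v(B)\preceq B\,v(B)+\frac{(A-B)^2}{2\eta}+\frac\eta2v(B)^2\preceq\Err(A,B).
\]
Applying $L^+$ proves the upper bound.

For the lower bound, the third inequality says that $v(B)+T(B)$ is a sum of squares. The sign constraint on $L^+$ then gives $L^+[A\,v(B)]\ge-L^+[A\,T(B)]$. By the fourth inequality,
\[
A\,T(B)\preceq B\,T(B)+\frac{(A-B)^2}{2\eta}+\frac\eta2T(B)^2\preceq\Err(A,B).\qedhere
\]
\end{proof}

\subsection{The Relaxation Cannot Fit Random Labels}\label{sec:rad}

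\begin{proposition}\label{prop:rad}
There are an even $D=(2K/\eta)^{2^{O(d)}}$ and an $N=n^{O(D^4)}$, depending only on $n,d,K,\gamma,\eps$, with the following property. Suppose that \eqref{eq:normalized} holds. Let $X_1,\dots,X_N$ be independent copies of $X$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. Then
\[
\E\sup_{h\in\K(X_1,\dots,X_N)}\frac1N\sum_{i=1}^N\xi_ih_i\le9\eps .
\]
\end{proposition}

\begin{proof}
Let $S$ be as in Theorem \ref{thm:truncation}. Take $k=\lceil36S/\eta\rceil$ in \S\ref{sec:abs}, so that $R\ge12S$. Apply Theorem \ref{thm:truncation} with $p=4k$, obtaining $D$ and $B(w,g)$. Then $D\le(1604k)^{2^d}=(2K/\eta)^{2^{O(d)}}$. Define a polynomial in $w$ for each point $x$ by
\[
B_x(w)=\E[B(w,G)\mid X=x].
\]
By \eqref{eq:normalized} and parts (1) and (3) of Lemma \ref{lem:norms},
\[
\cn{w\cdot X-B_X}_2\le2\eta\qquad\text{and}\qquad\cn{B_X\pm\gamma}_{4k}\le3S\le R/4 .
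\]
Now put
\begin{align*}
P_x&=\frac{(w\cdot x+\gamma)\,s(B_x+\gamma)-(w\cdot x-\gamma)\,s(B_x-\gamma)}{2\gamma},\\
\Err_x&=\frac{\Err(w\cdot x+\gamma,\,B_x+\gamma)+\Err(w\cdot x-\gamma,\,B_x-\gamma)}{2\gamma}.
\end{align*}
If $h\in\K(x_1,\dots,x_N)$ is witnessed by $\pE$, then Lemma \ref{lem:abs} gives
\begin{equation}\label{eq:pointwise}
|h_i-\pE[P_{x_i}]|\le\pE[\Err_{x_i}]\qquad\text{for all }i .
\end{equation}
Moreover, for every fixed pseudo-expectation,
\begin{equation}\label{eq:population}
\E\,\pE[\Err_X]\le\frac1\gamma\Big(3\eta+2\eta+\eta k\,(2^{-2k}+2^{-4k})\Big)\le6\eps .
\end{equation}

It remains to pass from the distribution to the sample. For this we need bounds on coefficients that do not involve the dimension of $G$. Let $\|Q\|_{\rm c}$ be the sum of the absolute values of the coefficients of $Q$. This norm is submultiplicative.

By Lagrange interpolation, each coefficient of a univariate polynomial of degree at most $D$ is a linear combination of its values at $D+1$ equally spaced points of $[0,n^{-1/2}]$, with total weight at most $(D+1)(2D\sqrt n)^D$. A monomial of degree at most $D$ involves at most $D$ variables. Setting the other variables to zero and interpolating in each of these, we write each coefficient of $B_x$ as a combination of values of $B_x$ on the unit ball, with total weight $n^{O(D^3)}$. Each such value has $L_2$ norm at most $2S$ when $x=X$. Also $\E\|w\cdot X\|_{\rm c}\le n(K+1)$, and $K,S,k,1/\eta\le D$.

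By Markov's inequality, there is thus a set of \emph{good} points $x$, of probability at least $1-\eps$, on which $\|B_x\|_{\rm c}+\|w\cdot x\|_{\rm c}\le n^{O(D^3)}$. The same interpolation bound applies to $s$. So for good $x$, both $\|P_x\|_{\rm c}$ and $\|\Err_x\|_{\rm c}$ are at most some $\Lambda=n^{O(D^4)}$.

Redefine $P_x=\Err_x=0$ at the remaining points. Since $\Err_x$ was a sum of squares, \eqref{eq:population} still holds. By \eqref{eq:pointwise} and $|h_i|\le1$,
\[
\frac1N\sum_i\xi_ih_i\le\frac{\#\{i:X_i\text{ is not good}\}}N+\pE\Big[\frac1N\sum_i\xi_iP_{X_i}\Big]+\pE\Big[\frac1N\sum_i\big(\Err_{X_i}-\E\,\Err_X\big)\Big]+6\eps .
\]
The first term has expectation at most $\eps$. By \eqref{eq:moments}, each of the next two terms is at most the norm $\|\cdot\|_{\rm c}$ of the polynomial in brackets, whatever $\pE$ is. That polynomial has at most $(n+1)^D$ coefficients. Each is an average of $N$ independent centered variables bounded by $2\Lambda$. So its expected norm is at most $2\Lambda(n+1)^D/\sqrt N$, which is at most $\eps$ for a suitable $N=n^{O(D^4)}$.
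\end{proof}

\subsection{The Learner}\label{sec:learner}

A vector in $\K$ assigns values only to the points that were used to define $\K$. We therefore include the query point in the program.

\medskip\noindent\textbf{Training.} Draw and store $N$ labeled examples $(x_1,y_1),\dots,(x_N,y_N)$ and $N-1$ unlabeled points. Choose a uniform index $J\in\{N+1,\dots,2N\}$ and a uniform threshold $\tau\in[-1,1]$.

\medskip\noindent\textbf{Prediction.} Given $x$, set $x_J=x$, and fill the other positions in $\{N+1,\dots,2N\}$ with the unlabeled points. Using a deterministic solver that is not given $J$, find $h\in\K(x_1,\dots,x_{2N})$ that maximizes $\frac1N\sum_{i\le N}y_ih_i$ to within $\eps$.\footnote{We count arithmetic operations on real numbers. All pseudo-moments in the program, including those of $L^\pm$, lie in $[-1,1]$. After the normalization of Lemma \ref{lem:whiten}, every point has norm at least $2$. So each hyperplane $w\cdot x_i=\pm\gamma$ cuts the unit ball into two parts, each containing a ball of radius $1/4$. The uniform distribution on the unit ball, split along these hyperplanes, is then a strictly feasible point, with slack at least inverse exponential in the size of the program. Hence the ellipsoid method finds a feasible $\eps$-optimal solution in polynomial time \cite{GLS88}.} Output $H(x)=\sgn(h_J-\tau)$.

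\begin{lemma}\label{lem:generalize}
Suppose that \eqref{eq:normalized} holds, and let $D,N$ be as in Proposition \ref{prop:rad}. For every $v$ in the unit ball, the expected error of $H$ is at most $\PP[y\,(v\cdot X)<\gamma]+10\eps$.
\end{lemma}

\begin{proof}
When the query is a fresh example, the $2N$ points and their labels are independent copies of $(X,y)$, and they are independent of $J$. Averaging over $J$ and $\tau$, the expected error is $\frac12-\frac12\E\big[\frac1N\sum_{i>N}y_ih_i\big]$.

The vector $(\varphi(v\cdot x_i))_i$ is feasible. Hence $\E\big[\frac1N\sum_{i\le N}y_ih_i\big]\ge\E[y\,\varphi(v\cdot X)]-\eps$.

Permuting the points permutes the coordinates of $\K$ in the same way. Swapping examples $i$ and $N+i$ independently at random therefore gives
\[
\E\sup_{h\in\K}\frac1N\sum_{i\le N}(y_ih_i-y_{N+i}h_{N+i})=\E\sup_{h\in\K}\frac1N\sum_{i\le N}\xi_i(y_ih_i-y_{N+i}h_{N+i}).
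\]
Each half of a vector in $\K(x_1,\dots,x_{2N})$ lies in the set $\K$ of the corresponding half of the sample. By Proposition \ref{prop:rad}, the right side is at most $18\eps$.

So the expected error is at most $\E[(1-y\,\varphi(v\cdot X))/2]+19\eps/2$. Finally, $(1-y\varphi(t))/2$ is at most $1$, and it vanishes when $yt\ge\gamma$.
\end{proof}

To reach the normalized setting, we whiten the data with an empirical second moment matrix. The following routine lemma is proved in the appendix.

\begin{lemma}\label{lem:whiten}
Suppose that $X$ has a $(d,K,\delta)$-model with $\delta\le1/4$. Fix an affine function $\ell^*$ with $\|\ell^*(X)\|_2=1$. From $O(81^dK^8n)$ unlabeled samples, and without knowing $\ell^*$, we can compute an affine map $U:\R^n\to\R^{n+1}$ such that the following hold with probability at least $1/2$.
\begin{enumerate}
\item $\|w\cdot U(X)\|_2\le6|w|$ for all $w$.
\item There is a $v$ in the unit ball with $v\cdot U(X)=\ell^*(X)$ almost surely.
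\item $|U(X)|\ge2$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\eps'=\eps/14$. Fix $\ell^*$ with $\|\ell^*(X)\|_2=1$ and $\PP[y\,\ell^*(X)<\gamma]\le\opt_\gamma+\eps'$. Compute $U$ as in Lemma \ref{lem:whiten}, and run the learner above on fresh examples $(U(X),y)$ with parameters $d,6K,\gamma,\eps'$.

Suppose that $U$ satisfies the conclusions of the lemma. Apply Definition \ref{def:model} to the affine functions $w\cdot U$, and condition further on $U(X)$. This gives \eqref{eq:normalized} for $U(X)$, with constants $6K$ and $6\gamma\eps/100\le\gamma\eps'$. By Lemma \ref{lem:generalize}, the expected error is at most $\opt_\gamma+11\eps'$. By Markov's inequality, the error is at most $\opt_\gamma+12\eps'$ with probability at least $\eps'/2$.

Each run thus succeeds with probability at least $\eps'/4$. Make $O(1/\eps)$ independent runs, where a hypothesis outputs $+1$ if its solver exceeds the time bound. Estimate the error of each hypothesis to within $\eps'$ on $\poly(1/\eps)$ fresh examples, and return the best one. With probability at least $9/10$, its error is at most $\opt_\gamma+14\eps'$. The total time is $n^{O(D^4)}$, which has the claimed form.
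\end{proof}

\section{Distributions with Gaussian Models}

We now deduce Theorems \ref{thm:poly}, \ref{thm:sobolev} and \ref{thm:logconcave}. Every halfspace agrees almost surely with $\sgn(\ell(X))$ for some affine $\ell$ with $\|\ell(X)\|_2=1$. Therefore
\begin{equation}\label{eq:margin}
\opt_\gamma\le\opt+\sup_{\|\ell(X)\|_2=1}\PP[|\ell(X)|<\gamma].
\end{equation}
In each case we choose $\gamma$ so that the last term is at most $\eps/2$. We then exhibit a model with $\delta\le\gamma\eps/200$, and apply Theorem \ref{thm:main} with accuracy $\eps/2$. For polynomial maps, the choice of $\gamma$ comes from the following inequality.

\begin{theorem}[Carbery and Wright \cite{CW01}]\label{thm:cw}
There is an absolute constant $C$ such that, for every log-concave random vector $Z$ and every polynomial $f$ of degree at most $d$ with $\|f(Z)\|_2=1$, we have $\PP[|f(Z)|\le t]\le Cd\,t^{1/d}$ for all $t>0$.
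\end{theorem}

\subsection{Images of a Gaussian}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Taking $f_\ell=\ell\circ\Phi$ gives a $(d,1,0)$-model. By Theorem \ref{thm:cw}, we may take $\gamma=(\eps/2Cd)^d$. With this choice, $(4/(\gamma\eps))^{2^{O(d)}}=(2/\eps)^{2^{O(d)}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sobolev}]
Take $\gamma=\eps^{3/2}/(12L)$. Let $\|\ell(X)\|_2=1$ and $\sigma^2=\Var(\ell(X))$. If $\sigma^2\le\eps/8$, then $|\E\,\ell(X)|\ge3/4$, and Chebyshev's inequality gives $\PP[|\ell(X)|<\gamma]\le4\sigma^2\le\eps/2$. Otherwise, the density bound gives $\PP[|\ell(X)|<\gamma]\le2\gamma L/\sigma\le\eps/2$.

Let $f_\ell$ be the part of degree at most $d$ in the Hermite expansion of $\ell\circ\Psi$. Then $\|f_\ell(G)\|_2\le\|\ell(X)\|_2$, and
\[
\|\ell(X)-f_\ell(G)\|_2^2\le\frac1d\,\E|\nabla(\ell\circ\Psi)(G)|^2\le\frac\lambda d\,\|\ell(X)\|_2^2 .
\]
Conditioning on $X$ does not increase this error. So $X$ has a $(d,1,\sqrt{\lambda/d})$-model for every $d$, and it suffices to take $d=O(\lambda L^2/\eps^5)$.
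\end{proof}

We check the example mentioned after Theorem \ref{thm:sobolev}. A variable with density proportional to $\exp(-|x|^\beta)$ can be written as $\psi(G_1)$ with $\psi$ odd and increasing. For $g\ge0$, the derivative $\psi'(g)$ is the Gaussian hazard rate at $g$ divided by the hazard rate of the target density at $\psi(g)$. The first is $O(1+g)$, the second is $\Omega_\beta((1+\psi(g))^{\beta-1})$, and $\psi(g)=O_\beta((1+g)^{2/\beta})$. So $\psi'$ grows polynomially. For independent coordinates, the first hypothesis then holds with $\lambda=\E[\psi'(G_1)^2]/\Var(\psi(G_1))$.

The second hypothesis holds because a linear combination of independent variables with densities at most $L_0$, whose coefficient vector has unit length, has density at most $\sqrt2L_0$ \cite{RV15}. Both hypotheses are preserved by affine maps.

\subsection{Images of a Log-Concave Distribution}

A random vector $Z$ has \emph{Poincar\'e constant} at most $C_P$ if $\Var(F(Z))\le C_P\,\E|\nabla F(Z)|^2$ for all locally Lipschitz $F$. We need two known results.

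\begin{theorem}[Kannan--Lov\'asz--Simonovits conjecture; see \cite{BKL26,BK26}]\label{thm:kls}
There is an absolute constant $C_0\ge1$ such that every isotropic log-concave random vector has Poincar\'e constant at most $C_0$.
\end{theorem}

Consider the following stationary Markov chain, started at $Z_0=Z$. Given $Z_t$, let $Y_t=Z_t+G_t$ for an independent standard Gaussian vector $G_t$. Then draw $Z_{t+1}$ from the conditional law of $Z_t$ given $Y_t$.

\begin{theorem}[\cite{CCSW22,KO25}]\label{thm:mixing}
Suppose that $Z$ has a density and Poincar\'e constant at most $1$. Then, for every square-integrable $F$ and every $t\ge0$,
\[
\big\|\E[F(Z_t)\mid Z_0]-\E F(Z)\big\|_2\le2^{-t}\|F(Z)\|_2 .
\]
\end{theorem}

We use this chain to build a model by induction on the degree. The induction needs a vector-valued form of Definition \ref{def:model}. A \emph{linear family over a random variable $Y$} is a collection $F=(F_w)$ of square-integrable functions of $Y$, with values in a Euclidean space, that depends linearly on a vector $w$. Put $\|F\|=\sup_{|w|\le1}(\E|F_w|^2)^{1/2}$. We say that $F$ has a \emph{model of degree $d$, size $K$ and error $\delta$ over $Y$} if $Y$ can be coupled with a standard Gaussian vector $G$ so that
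\[
\|\Phi\|\le K\qquad\text{and}\qquad\|F-\E[\Phi\mid Y]\|\le\delta
\]
for some linear family $\Phi$ of polynomials in $G$ of degree at most $d$.

\begin{lemma}\label{lem:closure}
Models have the following closure properties.
\begin{enumerate}
\item If $F$ has a model over $Y$, and $Y'$ is coupled with $Y$, then $\E[F\mid Y']$ has a model over $Y'$ with the same parameters.
\item If $F^1,\dots,F^r$ have models of degree $d$, size $K$ and error $\delta$ over $Y$, then their sum has a model of degree $d$, size $r^2K$ and error $r\delta$ over $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $G$ to be conditionally independent of $Y'$ given $Y$. Then $\E[\Phi\mid Y']=\E[\E[\Phi\mid Y]\mid Y']$, and conditional expectation is a contraction.

(2) Let $\Phi^1,\dots,\Phi^r$ be the polynomials in the given models. Choose a uniform index $I\in\{1,\dots,r\}$, independently of $Y$. Couple $G^I$ with $Y$ as in the $I$th model, and let the other vectors $G^a$ be independent standard Gaussians. For each value of $I$, the concatenation $G=(G^1,\dots,G^r)$ is a standard Gaussian vector, so it is one unconditionally. Put
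\[
\Phi(G)=\sum_{a=1}^r\Big(r\big(\Phi^a(G^a)-\E\Phi^a\big)+\E\Phi^a\Big).
\]
Each summand has norm at most $rK$. Since $\PP[I=a]=1/r$, the conditional expectation of the $a$th summand given $Y$ equals that of $\Phi^a$ in the $a$th model.
\end{proof}

\begin{proposition}\label{prop:poincare}
Let $Z$ have a density and Poincar\'e constant at most $1$. Let $F$ be a linear family of polynomials in $Z$ of degree at most $d$, with $\|\nabla^jF\|\le1$ for $0\le j\le d$. Then for every $\delta\in(0,1)$, the family $F$ has a model over $Z$ of degree $d$, error $\delta$ and size $O(d^3\log(2/\delta))^{2d}$.
\end{proposition}

\begin{proof}
Fix an integer $t\ge1$ and put $r=2td+1$. We show by induction on $e\le d$ that every family of degree at most $e$ satisfying the hypothesis has a model of degree $e$, size $r^{2e}$ and error $(r^e-1)2^{-t}$. Taking $t=O(d^2+\log(1/\delta))$ then proves the proposition. When $e=0$, the family is constant and is its own model.

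Let $e\ge1$. Let $H_j(g)=\E_{G'}(g+iG')^{\otimes j}$ be the $j$th Hermite tensor, where $G'$ is standard Gaussian. Define
\[
R_j(z,g)=\frac1{j!}\big\langle\nabla^jF(z),H_j(g)\big\rangle,
\]
with the contraction taken over the $j$ derivative indices. Taylor's formula gives
\begin{equation}\label{eq:taylor}
F(z)+\sum_{j=1}^eR_j(z,g)=\E_{G'}F(z+g+iG').
\end{equation}
The right side depends only on $z+g$.

We claim that $R_j$ has a model of degree $e$, size $r^{2(e-1)}$ and error $(r^{e-1}-1)2^{-t}$ over $(Z,G)$, where $G$ is a standard Gaussian vector independent of $Z$. By induction, $\nabla^jF$ has a model $\Phi(\widehat G)$ of degree $e-j$ over $Z$, with at most this size and error. Take $(Z,\widehat G)$ independent of $G$. Then $\langle\Phi(\widehat G),H_j(G)\rangle/j!$ is a polynomial of degree at most $e$ in the standard Gaussian vector $(\widehat G,G)$. Every fixed tensor $V$ satisfies $\E|\langle V,H_j(G)\rangle|^2\le j!\,|V|^2$. So neither the size nor the error increases, which proves the claim.

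Now run the chain, and put $G_a^*=Y_a-Z_{a+1}$. Both $(Z_a,G_a)$ and $(Z_{a+1},G_a^*)$ have the law of $(Z,G)$, and the two coordinates of each pair sum to $Y_a$. By \eqref{eq:taylor},
\[
F(Z_a)-F(Z_{a+1})=\sum_{j=1}^e\big(R_j(Z_{a+1},G_a^*)-R_j(Z_a,G_a)\big).
\]
Summing over $0\le a<t$ and conditioning on $Z_0$, we obtain
\[
F(Z_0)=\E F+\sum_{a=0}^{t-1}\sum_{j=1}^e\E\big[R_j(Z_{a+1},G_a^*)-R_j(Z_a,G_a)\,\big|\,Z_0\big]+\big(\E[F(Z_t)\mid Z_0]-\E F\big).
\]
The last term has norm at most $2^{-t}$, by Theorem \ref{thm:mixing} applied to each coordinate. The rest is a sum of at most $r$ families. By the claim and Lemma \ref{lem:closure}(1), each of them has a model of degree $e$, size $r^{2(e-1)}$ and error $(r^{e-1}-1)2^{-t}$ over $Z_0$. Lemma \ref{lem:closure}(2) then gives a model of $F$ of size $r^{2e}$ and error at most $(r^e-r+1)2^{-t}\le(r^e-1)2^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logconcave}]
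By Theorem \ref{thm:cw}, we may take $\gamma=(\eps/2Cd)^d$. Put $\delta=\gamma\eps/200$ and $\Lambda=C_0^{d/2}\lambda$.

By Theorem \ref{thm:kls}, the vector $Z'=Z/\sqrt{C_0}$ has Poincar\'e constant at most $1$. Give the affine functions on $\R^n$, modulo those that vanish almost surely, the Euclidean norm $\|\ell(X)\|_2$. Since $Z$ has a density, $\ell\circ\Psi$ is the zero polynomial whenever $\ell(X)$ vanishes almost surely. So $F_\ell(z)=\ell(\Psi(\sqrt{C_0}\,z))/\Lambda$ is a well-defined linear family over $Z'$. By \eqref{eq:nondeg}, it satisfies the hypothesis of Proposition \ref{prop:poincare}.

Apply that proposition with error $\delta/\Lambda$, multiply by $\Lambda$, and condition on $X$ using Lemma \ref{lem:closure}(1). This gives a $(d,K,\delta)$-model of $X$ with
\[
K=\Lambda\cdot O\big(d^3\log(2\Lambda/\delta)\big)^{2d}=(2\lambda/\eps)^{2^{O(d)}} .
\]
Theorem \ref{thm:main} and \eqref{eq:margin} complete the proof.
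\end{proof}

Finally, we justify the remark after Theorem \ref{thm:logconcave}. Suppose that $Z=Z''+\sigma G$ with $G$ independent of $Z''$. Isotropy forces $\sigma\le1$. For a polynomial $f$ of degree at most $d$ and $j\ge1$, the Hermite expansion in $G$ gives
\[
\sigma^{2j}\,\E|\nabla^jf(Z)|^2\le d!\;\E\Var(f(Z)\mid Z'')\le d!\Var(f(Z)).
\]

\section{Further Work}

Our results use a hidden Gaussian or log-concave structure. We have not been able to replace it by a condition on one-dimensional marginals, so the following form of Question \ref{q:main} remains open. Suppose that $X$ is isotropic, and that every unit marginal has a bounded density and tails at most $C\exp(-|x|^\beta)$ for a fixed $\beta\in(0,1)$. Can halfspaces be agnostically learned in time $n^{O_\eps(1)}$? We do not even know whether they can always be approximated in $L_1$ by linear combinations of polynomially many features that depend on the distribution.

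Our exponent is doubly exponential in $d$, because each truncation squares the order of the moments that the previous one must control. A better dependence on $d$ would directly improve Theorem \ref{thm:sobolev}. It would also be interesting to remove condition \eqref{eq:nondeg}. That would give an efficient agnostic learner for polynomial threshold functions of constant degree under every log-concave distribution.

\appendix
\section{Normalizing the Data}

The vector $X$ may have only two moments, so its empirical second moment matrix need not converge at any fixed rate. We need only a lower bound in every direction and an upper bound in one direction.

\begin{proof}[Proof of Lemma \ref{lem:whiten}]
Write $\bar X=(X,1)$ and $\Sigma=\E[\bar X\bar X^\top]$. Let $\widehat\Sigma$ be the empirical version of $\Sigma$. Write $\ell^*(X)=w^*\cdot\bar X$.

We first show that $\widehat\Sigma-\Sigma/8$ is positive semidefinite with probability at least $3/4$. Let $b=3^dK^2$, and let $\pi_b(t)$ be the point of $[-b,b]$ nearest to $t$. Take an affine $\ell$ with $\|\ell(X)\|_2=1$, and put $A=\ell(X)$ and $A'=\E[f_\ell(G)\mid X]$. Gaussian hypercontractivity gives $\|A'\|_4^2\le3^dK^2=b$. The function $t-\pi_b(t)$ is $1$-Lipschitz, and its absolute value is at most $t^2/(4b)$. Hence
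\[
\|A-\pi_b(A)\|_2\le\delta+\frac{\|A'\|_4^2}{4b}\le\frac12,\qquad\text{and so}\qquad\int_0^{b^2}\PP[A^2>t]\,dt=\|\pi_b(A)\|_2^2\ge\frac14 .
\]
The events $\{\ell^2>t\}$ are unions of two halfspaces, so they form a class of VC dimension $O(n)$. With $O(nb^4)$ samples, all their empirical probabilities are within $1/(8b^2)$ of the true ones, with probability at least $3/4$. In that case the empirical mean of $\ell^2$ is at least $1/8$ for every such $\ell$, as claimed.

By Markov's inequality, $(w^*)^\top\widehat\Sigma w^*\le4$ with probability at least $3/4$. Suppose that both events occur. Then $\bar X$ lies in the range of $\widehat\Sigma$ almost surely. Define $U(x)=2\widehat\Sigma^{-1/2}(x,1)$, using the pseudo-inverse. For every $w$,
\[
\|w\cdot U(X)\|_2^2=4\,w^\top\widehat\Sigma^{-1/2}\,\Sigma\,\widehat\Sigma^{-1/2}w\le32|w|^2,
\]
which gives the first conclusion. The second holds with $v=\widehat\Sigma^{1/2}w^*/2$. For the third, let $e$ be the last coordinate vector. Then $\widehat\Sigma^{1/2}e/2$ has norm $1/2$, and its inner product with $U(X)$ is $1$ almost surely.
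\end{proof}

\end{document}
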